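# Exact Direction Sets for Discrete Steepest Descent in Convex Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex integer program can have many discrete local minimizers when only the unit directions are searched. We ask how many directions, chosen for the given problem, are needed to remove all of them but the global minimizer, with ties in the objective broken lexicographically. For every fixed number $n\ge2$ of variables, the worst-case answer is $\Theta(\log K)$, where $K$ bounds the diameter of the feasible set. With suitable $O(\log K)$ directions, discrete steepest descent reaches the global minimizer from any feasible point in $O(\log K)$ iterations. For a bounded linear integer program with $m$ inequalities, $O(m^{\lfloor n/2\rfloor})$ directions suffice whatever the coefficients, and $\Omega(m^{\lfloor n/3\rfloor})$ can be necessary. The upper bounds are existence results.

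**Keywords:** convex integer programming, discrete local minimizer, discrete steepest descent, test set, covering radius

## 1. Introduction

Convexity guarantees that a local minimizer of a continuous problem is global. Over the integers this guarantee is lost, and a local search needs some means of leaving the points at which it stops.

Ng, Zhang, Li and Tian [13] search along the directions $\pm e_i$ and leave a discrete local minimizer by means of a discrete filled function. Several of their test cases (Example 3 and Problems 1, 9, 12 and 13) are convex. In such problems the nonglobal minimizers come from the choice of directions, and many of them may be left by the same jump. In their Example 3, the single vector $(1,-4)$ improves all six nonglobal minimizers. This raises a question: *how many different jumps can one convex problem require?*

The closest earlier work concerns test sets, which supply improving directions for a whole family of problems. Graver [7] and Scarf [15] treat linear programs with a given matrix and all right-hand sides. Extensions to certain convex objectives are given in [8, 12]. In fixed dimension, test sets for linear programs have short encodings [2], but their cardinality can be of order $K$ even with two variables and four inequalities (Example 2 below). For an unconstrained positive definite quadratic, the at most $2(2^n-1)$ Voronoi-relevant vectors suffice (see, e.g., [16]). For other norms, the number of relevant vectors is unbounded already in dimension three [4]. Crombez [5] adapts the lattice basis to a single planar convex set so as to connect its integer points, without an objective function. We know of no earlier estimate of the number of improving directions needed by one general convex problem.

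Write $\delta(P)$ for this number, $X$ for the feasible set and $K$ for its diameter. With lexicographic tie-breaking, we prove the following.

* Every bounded convex problem has $\delta(P)\le(2\log_2 2n)^{O(n)}\log_2|X|$, and the same bound holds for the number of descent iterations (Corollary 7).
* For all $n\ge2$ and $r\ge1$, some convex problem with $K\le2^{2n+16r}$ has $\delta(P)\ge2^{n-2}r$ (Theorem 10).
* Every bounded linear problem with $m$ inequalities has $\delta(P)\le(2\log_2 2n)^{O(n)}m^{\lfloor n/2\rfloor}$ (Theorem 8).
* For $n\ge3$ and $m\ge3n$, some such linear problem has $\delta(P)\ge(\lfloor m/n\rfloor-2)^{\lfloor n/3\rfloor}$ (Theorem 13).

The upper bounds apply Lenstra's distinction between wide and flat bodies [10] along the whole chain of sublevel sets. We use its subspace form, developed by Kannan and Lovász [9], Dadush [6], and Reis and Rothvoss [14].

Section 2 fixes the terminology. Sections 3 and 4 contain the upper and lower bounds, respectively. Section 5 revisits two problems of [13], and Section 6 states what remains open.

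## 2. Preliminaries

We study the problem

$$(P)\qquad \min_{x\in X}f(x),\qquad X=\Omega\cap\mathbb Z^n,$$

under two assumptions.

**Assumption 1.** $\Omega\subset\mathbb R^n$ is compact and convex, and $|X|\ge2$.

**Assumption 2.** $f:\Omega\to\mathbb R$ is convex.

Let $K$ be the Euclidean diameter of $X$, so that $|X|\le(K+1)^n$. In contrast to [13], we do not require $X$ to be pathwise connected.

**Definition 1.** For $x,y\in X$, we say that $x$ PRECEDES $y$, and write $x\prec y$, if $f(x)<f(y)$, or if $f(x)=f(y)$ and $x$ is lexicographically smaller than $y$. The first point of $X$ in this order is denoted by $x^*_{\rm global}$.

**Definition 2.** A vector $d\in\mathbb Z^n$ IMPROVES $x\in X$ if $x+d\in X$ and $x+d\prec x$. A finite set $D\subset\mathbb Z^n$ is an EXACT DIRECTION SET if each $x\in X\setminus\{x^*_{\rm global}\}$ is improved by some $d\in D$. The least size of an exact direction set is denoted by $\delta(P)$.

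For small $\varepsilon>0$, the function $f(x)+\sum_i\varepsilon^ix_i$ is injective on $X$ and induces the order $\prec$. Our upper and lower bounds therefore apply equally to problems without ties. When ties do occur, they have to be broken.

**Example 1.** Let $\Omega$ be the pyramid with apex $0$ and base $[0,N]^{n-1}\times\{1\}$, and let $f(x)=x_n$. If a strict decrease of $f$ were required, every integer point of the base would need its own direction.

It is also essential that $D$ may depend on the problem.

**Example 2.** For $j=0,\dots,N$, minimize $x_2$ subject to $0\le x_1\le j$ and $0\le Nx_2-x_1\le N-j$. The only feasible integer points are $(0,0)$ and $(j,1)$. A set that is exact for all these right-hand sides has at least $N+1$ elements.

The descent method of [13] extends directly to any direction set $D$.

**Algorithm 1** (Discrete steepest descent over $D$)

1. *Choose $x\in X$.*
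2. *Stop if no element of $D$ improves $x$. Otherwise, among the improving $d\in D$, take the one for which $x+d$ comes first.*
3. *Replace $x$ by the first point, in the order $\prec$, of $X\cap\{x+d,x+2d,\dots\}$. Return to Step 2.*

**Definition 3.** A list $x^{(1)},\dots,x^{(M)}$ of distinct points of $\mathbb Z^n$ is CONVEX if
$$\operatorname{conv}\{x^{(1)},\dots,x^{(s)}\}\cap\mathbb Z^n=\{x^{(1)},\dots,x^{(s)}\}\quad\text{for all }s.$$
A subset $Y$ of the list is a BLOCK with vector $d\in\mathbb Z^n$ if every point of $Y+d$ belongs to the list and occurs before every point of $Y$.

Every singleton other than $\{x^{(1)}\}$ is a block.

**Definition 4.** A FLAT is an affine subspace spanned by integer points.

The integer points of a $\nu$-dimensional flat can be identified with $\mathbb Z^\nu$ by an affine map. Under this identification, the members of a convex list that lie in the flat again form a convex list.

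**Definition 5.** The COVERING RADIUS of a convex body $Q\subset\mathbb R^n$ is $\mu(Q)=\min\{r>0:rQ+\mathbb Z^n=\mathbb R^n\}$. A compact convex set is WIDE if it has interior points and $\mu(Q)<1/4$.

A compact convex set that contains a wide set is wide. We use two known results.

**(R1)** (Reis and Rothvoss [14, Theorem 3].) There is an absolute constant $C_0\ge1$ with the following property. For every convex body $Q\subset\mathbb R^n$, there is an orthogonal projection $\pi$ onto a subspace of some dimension $k\ge1$ such that $\pi\mathbb Z^n$ is a lattice and
$$\mu(Q)\le C_0\log_2^3(2n)\left(\frac{\det\pi\mathbb Z^n}{\operatorname{vol}_k\pi Q}\right)^{1/k}.$$

**(R2)** (A consequence of McMullen's upper bound theorem [11].) A polytope of dimension at most $n$ with at most $m$ facets has at most $2m^{\lfloor n/2\rfloor}$ vertices.

Throughout, we put
$$q=25\,C_0\log_2^3(2n).$$
This quantity increases with $n$, so we keep the same $q$ when an induction passes to lower dimensions.

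## 3. Exact direction sets and their properties

### 3.1. Wide sets and sets that are not wide

**Lemma 1.** *The points of $X$, listed in the order $\prec$, form a convex list.*

**Proof:** Let $z\in\mathbb Z^n$ be a convex combination, with positive weights, of some of $x^{(1)},\dots,x^{(s)}$. Then $z\in X$ and $f(z)\le f(x^{(s)})$. If equality holds, every point in the combination has value $f(x^{(s)})$ and is therefore lexicographically at most $x^{(s)}$. The same is then true of $z$. In either case $z\preceq x^{(s)}$. □

The next four lemmas rest on standard volume arguments. The counting in Lemmas 2 and 5 follows [6], and the averaging in Lemma 4 is due to Stein [17].

**Lemma 2.** *Let $\Lambda$ be a full-rank lattice and $Q$ a convex body in $\mathbb R^k$ with $rQ+\Lambda=\mathbb R^k$. Then $|Q\cap\Lambda|\le(1+r)^k\operatorname{vol}Q/\det\Lambda$.*

**Proof:** The set $rQ$ contains a measurable fundamental domain $F$ of $\Lambda$. The sets $x+F$, for $x\in Q\cap\Lambda$, are disjoint and lie in $(1+r)Q$. □

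**Lemma 3.** *Let $Q\subset\mathbb R^n$ be wide.*

1. *For every $w\in\mathbb R^n$, there is $d\in\mathbb Z^n$ with $w+\frac12Q+2d\subset\operatorname{int}Q$.*
2. $2^{-n}\operatorname{vol}Q\le|Q\cap\mathbb Z^n|\le(5/4)^n\operatorname{vol}Q$.
3. *$Q$ contains more than one integer point.*

**Proof:** Since $\mu(Q)<1/4$, a translate of $\mu(Q)Q$ lies in $\operatorname{int}\frac14Q$. Hence some $d\in\mathbb Z^n$ satisfies $w/2+d\in\operatorname{int}\frac14Q$. Then $w+2d\in\operatorname{int}\frac12Q$, which gives part 1.

By averaging over translations, some translate of $\frac12Q$ contains at least $2^{-n}\operatorname{vol}Q$ integer points. Part 1 moves it into $Q$ by an integer vector. This is the lower bound in part 2, and Lemma 2 gives the upper bound. Part 3 follows because $\operatorname{vol}Q\ge\mu(Q)^{-n}>4^n$. □

**Lemma 4.** *If $Q\subset Q'$ are convex bodies in $\mathbb R^n$, then $Q'$ is covered by at most $10^n\operatorname{vol}Q'/\operatorname{vol}Q$ translates of $\frac12Q$.*

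**Proof:** By Fubini's theorem,
$$\int_Q\operatorname{vol}\bigl(Q\cap(2z-Q)\bigr)\,dz=2^{-n}(\operatorname{vol}Q)^2.$$
After moving the origin to a suitable $z\in Q$, the set $S=Q\cap(-Q)$ therefore has volume at least $2^{-n}\operatorname{vol}Q$.

Take a maximal family of pairwise disjoint sets $w+\frac14S$ with $w\in Q'$. They lie in $\frac54Q'$, so there are at most $5^n\operatorname{vol}Q'/\operatorname{vol}S$ of them. By maximality and the symmetry of $S$, the sets $w+\frac12S\subset w+\frac12Q$ cover $Q'$. □

**Lemma 5.** *Let $Q\subset\mathbb R^n$ be a compact convex set that contains an integer point and is not wide. For some $k\in\{1,\dots,n\}$, the set $Q\cap\mathbb Z^n$ is covered by at most $q^k$ flats of dimension $n-k$, each of which meets it.*

**Proof:** If $Q$ has no interior, one flat of dimension $n-1$ is enough. Otherwise $\mu=\mu(Q)\ge1/4$. Take $\pi$ from (R1). The set $\mu\pi Q+\pi\mathbb Z^n$ is the whole range of $\pi$, so Lemma 2 gives
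$$|\pi Q\cap\pi\mathbb Z^n|\le\Bigl(\frac{1+\mu}{\mu}\,C_0\log_2^3(2n)\Bigr)^k\le q^k.$$
As $\pi\mathbb Z^n$ has rank $k$, the fibers of $\pi$ through the points of $Q\cap\mathbb Z^n$ are flats of dimension $n-k$. □

### 3.2. Logarithmically many directions suffice for a convex problem

The argument splits the list at the last sublevel set that is not wide. The earlier points lie on few flats. Among the later points, each doubling of the sublevel set costs a number of blocks that depends only on $n$.

**Theorem 6.** *Let $x^{(1)},\dots,x^{(M)}$ be a convex list in $\mathbb Z^n$, and let $\ell\ge1$ be an integer with $M\le2^\ell$. Then the list is a union of at most $(2n+1)q^n\ell$ sets, each of which is either $\{x^{(1)}\}$ or a block.*

**Proof:** We use induction on $n$, the case $n=0$ being trivial. Put $Q_s=\operatorname{conv}\{x^{(1)},\dots,x^{(s)}\}$. Let $t\ge1$ be the largest index for which $Q_t$ is not wide.

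By Lemma 5, the points $x^{(1)},\dots,x^{(t)}$ lie in at most $q^k$ flats of dimension $n-k$, for some $k\ge1$. Apply the induction hypothesis to the sublist in each flat. A block of a sublist is a block of the whole list. The singleton of the first point of a sublist is either $\{x^{(1)}\}$ or a block. Thus $x^{(1)},\dots,x^{(t)}$ are covered by at most
$$q^k\bigl(2(n-k)+1\bigr)q^{n-k}\ell\le(2n-1)q^n\ell \tag{1}$$
sets of the required kind. If $t=M$, we are done.

Suppose that $t<M$, and add the block $\{x^{(t+1)}\}$. Consider the numbers $s=2^j(t+1)<M$, for $j=0,1,\dots$. There are at most $\ell-1$ of them. For each, put $s'=\min\{2s,M\}$. The sets $Q_s$ and $Q_{s'}$ are wide and contain exactly $s$ and $s'$ integer points, respectively. By Lemma 3,
$$\operatorname{vol}Q_{s'}\le2^ns'\le2^{n+1}s\le2(5/2)^n\operatorname{vol}Q_s .$$
Lemma 4 therefore covers $Q_{s'}$ by at most $2\cdot25^n$ sets of the form $w+\frac12Q_s$.

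By Lemma 3, an integer vector moves $w+\frac12Q_s$ into $Q_s$. The only integer points of $Q_s$ are $x^{(1)},\dots,x^{(s)}$. Hence
$$\{x^{(s+1)},\dots,x^{(s')}\}\cap\bigl(w+\tfrac12Q_s\bigr)$$
is a block. As $s$ and $w$ vary, these blocks cover all points after $x^{(t+1)}$.

We have added at most $1+2\cdot25^n(\ell-1)\le2q^n\ell$ sets to those counted in (1). □

**Corollary 7.** *Let $b=(2n+1)q^n\lceil\log_2|X|\rceil$. Problem $(P)$ has an exact direction set $D$ with $|D|\le b$ and the following property. Over any direction set containing $D$, Algorithm 1 reaches $x^*_{\rm global}$ from every initial point in at most $b$ iterations.*

**Proof:** Apply Lemma 1 and Theorem 6, and let $D$ consist of one vector for each block. Then $D$ is exact.

Suppose that the current point $x$ lies in a block $Y$ with vector $d$. The next iterate equals or precedes $x+d$, and so it precedes every point of $Y$. Therefore no block is visited twice. □

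### 3.3. The bound for a linear problem is independent of the coefficients

**Theorem 8.** *Suppose that $f$ is linear and that $\Omega$ is a polytope defined by $m$ linear inequalities. Then*
$$\delta(P)\le2(n+1)q^nm^{\lfloor n/2\rfloor}.$$

**Proof:** After the perturbation in Section 2, we may assume that $f$ is injective on $X$. By (R2), every section of $\Omega$ by a flat has at most $V=2m^{\lfloor n/2\rfloor}$ vertices.

We show by induction on $\nu$ that, for every $\nu$-dimensional flat $A$ meeting $X$, the problem on $X\cap A$ has an exact direction set of size at most $(\nu+1)q^\nu V-1$. This is trivial if $|X\cap A|=1$, and in particular if $\nu=0$. Otherwise $f$ is a nonconstant affine function on $A$, which we identify with $\mathbb R^\nu$.

List $X\cap A$ in increasing order as $x^{(1)},\dots,x^{(M)}$, and put
$$Q(\tau)=\{x\in\Omega\cap A:f(x)\le\tau\}.$$
The set $Q(f(x^{(1)}))$ contains just one integer point, so it is not wide. Let $t$ be the largest index for which $Q(f(x^{(t)}))$ is not wide.

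Lemma 5 covers $x^{(1)},\dots,x^{(t)}$ by at most $q^k$ flats of dimension $\nu-k$. For each flat, take the directions given by the induction hypothesis. If its first feasible point is not $x^{(1)}$, add the vector from that point to $x^{(1)}$. These at most $\nu q^\nu V-1$ directions improve all of $x^{(2)},\dots,x^{(t)}$.

Suppose that $t<M$. Put $\tau_0=f(x^{(t+1)})$, and let $\tau_1<\dots<\tau_r$ be the values above $\tau_0$ that $f$ takes at the vertices of $\Omega\cap A$. Some vertex has value below $\tau_0$, so $r+1\le V$.

Every $Q(\tau_i)$ is wide. By Lemmas 4 and 3, there is a set $E_i$ of at most $10^\nu$ integer vectors such that
$$\text{each }a\in Q(\tau_i)\text{ has some }d\in E_i\text{ with }a+2d\in\operatorname{int}Q(\tau_i). \tag{2}$$

Now let $x\in X\cap A$ satisfy $f(x)\ge\tau_0$. We claim that, for some $i$,
$$x=\theta a+(1-\theta)a',\qquad a,a'\in\Omega\cap A,\quad f(a)=\tau_i,\quad \tfrac12\le\theta\le1 .$$
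If $f(x)$ is one of the $\tau_i$, take $a=x$ and $\theta=1$. Otherwise $\tau_j<f(x)<\tau_{j+1}$ for some $j$. All vertices of the polytope $\Omega\cap A\cap\{\tau_j\le f\le\tau_{j+1}\}$ lie on its two bounding levels. Hence $x$ is a convex combination of one point from each level, and we let $a$ be the one with the larger weight.

Take $d$ from (2). Since $f(a+2d)<\tau_i=f(a)$, the direction $d$ decreases $f$. Since $1/\theta\le2$, we have $a+d/\theta\in\Omega\cap A$, and thus
$$x+d=\theta(a+d/\theta)+(1-\theta)a'\in\Omega\cap A .$$
So $d$ improves $x$. The sets $E_i$ add at most $10^\nu V\le q^\nu V$ directions, and the induction is complete. □

## 4. Lower bounds

Both constructions exhibit many nonoptimal points, no two of which are improved by the same vector.

### 4.1. The logarithm is necessary

On the positive quadrant, define
$$g(x,y)=\max\{x^5/y,\;y^2/x\}.$$
This function is convex. Indeed, $p^2/y$ is convex in $(p,y)$ and increasing in $p\ge0$, and $x^{5/2}$ is convex.

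**Lemma 9.** *Let $t>0$ and $(x,y)\ne(t,t^2)$. If $g(x,y)\le g(t,t^2)=t^3$, then $x<t$ and*
$$\frac t2\le\frac{t^2-y}{t-x}\le5t .$$

**Proof:** Taking tangents at $x=t$, we obtain
$$t^2-5t(t-x)\le x^5/t^3\le y\le t\sqrt{tx}\le t^2-\tfrac t2(t-x).$$
The outer terms give $x\le t$, and $x=t$ would force $y=t^2$. Division by $t-x$ gives the result. □

To gain a factor exponential in $n$, we place a sheared copy of this example above each vertex of a cube. Independent copies over the vertices of a cube are a familiar device in oracle lower bounds (see, e.g., [3]). Here we must also prevent a direction from serving several points by jumping between copies.

**Theorem 10.** *For all integers $n\ge2$ and $r\ge1$, there is a problem $(P)$ with $K\le2^{2n+16r}$ and $\delta(P)\ge2^{n-2}r$. For $n=2$, its feasible region is a box.*

**Proof:** Put $N=256^r$, $B=[1,N]^2$ and $s=2^{n-2}$. For $0\le i<s$, let $\epsilon_i\in\{0,1\}^{n-2}$ be the vector of binary digits of $i$, and define
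$$\varphi_i(x,y)=(x+2Ni^2,\;y+2Nix,\;\epsilon_i),\qquad \Omega=\operatorname{conv}\bigcup_i\varphi_i(B).$$
Each $\epsilon_i$ is a vertex of the cube, and $\varphi_i$ maps $\mathbb Z^2$ onto $\mathbb Z^2\times\{\epsilon_i\}$. Hence $X=\bigcup_i\varphi_i(B\cap\mathbb Z^2)$ and
$$K\le2s^2N+2sN^2+\sqrt{n-2}\le5s^2N^2\le2^{2n+16r}.$$

Let $f$ be the convex function on $\Omega$ whose graph is the lower boundary of
$$\operatorname{conv}\{(\varphi_i(p),g(p)):p\in B,\ 0\le i<s\}.$$
A convex combination lying above $\epsilon_i$ involves only the $i$th copy. Since $g$ is convex, it follows that $f\circ\varphi_i=g$.

Put $w_j=(16^j,256^j)$ for $j=1,\dots,r$. None of the $sr$ points $\varphi_i(w_j)$ is optimal, since $g(1,1)<g(w_j)$. Suppose that one vector $d$ improves both $\varphi_i(w_j)$ and $\varphi_{i'}(w_{j'})$. Write
$$d=\varphi_k(p)-\varphi_i(w_j)=\varphi_{k'}(p')-\varphi_{i'}(w_{j'}),\qquad p,p'\in B\cap\mathbb Z^2 .$$
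The last $n-2$ coordinates give $k-i=k'-i'$. There are two cases.

1. Suppose that $k=i$, and hence $k'=i'$. By Lemma 9, $d_1\ne0$ and
$$d_2/d_1\in2Ni+[\,16^j/2,\;5\cdot16^j\,].$$
The same holds for $(i',j')$. These $sr$ intervals are pairwise disjoint, so $(i,j)=(i',j')$.

2. Suppose that $k\ne i$. The number $d_1$ differs by less than $N$ from both $2N(k^2-i^2)$ and $2N(k'^2-i'^2)$. Thus $k^2-i^2=k'^2-i'^2$, which gives $i=i'$ and $k=k'$. Consequently,
$$\varphi_k(p)-\varphi_k(p')=\varphi_i(w_j)-\varphi_i(w_{j'}).$$
The first coordinate of this vector is the integer $a=16^j-16^{j'}$. Comparing second coordinates gives $2N|k-i|\,|a|<2N$. Hence $a=0$ and $j=j'$.

Each of the $sr$ points therefore needs its own direction. □

Corollary 7 and Theorem 10 together answer our question.

**Corollary 11.** *For fixed $n\ge2$, the maximum of $\delta(P)$ over all problems that satisfy Assumptions 1 and 2 and have diameter at most $K$ is $\Theta(\log K)$ as $K\to\infty$.*

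### 4.2. Linear problems can require polynomially many directions

We join small systems of inequalities in a chain, so that each system drives the next through all of its states repeatedly. Chaining at widely separated scales is in the spirit of the linear programs of Allamigeon, Benchimol, Gaubert and Joswig [1]. The additional feature here is that the state of each system can be read from any improving direction.

Fix an integer $h\ge1$. For $\beta,T>1$, let $S(\beta,T)$ be the following homogeneous system in the variables $(u,v,x,y,z)$:
$$(i+1)x-T^iu\le y,\qquad y\le ix+T^{-i}v,\qquad z\le T^iu+\beta T^{-i}v\qquad(i=1,\dots,h). \tag{3}$$
A solution is TIGHT AT $j$ if the three inequalities with $i=j$ are equalities.

**Lemma 12.**

1. *Let $p$ be a solution tight at $j$, let $p'$ be any solution, and write $p-p'=(\Delta u,\Delta v,\Delta x,\Delta y,\Delta z)$. If $\Delta u,\Delta v\ge0$, then $\Delta x,\Delta y,\Delta z\ge0$. If moreover $\Delta v>0$, then $\Delta x,\Delta z>0$ and $\lceil\Delta y/\Delta x\rceil=j$. The assertions on $\Delta x$ and $\Delta y$ do not use the inequalities containing $z$.*
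2. *Let $R$ be a finite nonempty set of rationals greater than $1$. There are rational $\beta,T>1$ such that, for every $\rho\in R$ and every $j\in\{1,\dots,h\}$, some rational solution tight at $j$ has $u=1$, $v>1$, $x>0$ and $z=\rho x$.*

**Proof:** Subtracting the constraints with index $j$ and using $\Delta u\ge0$, we get
$$j\Delta x+T^{-j}\Delta v\le\Delta y\le(j+1)\Delta x,\qquad \Delta z\ge\beta T^{-j}\Delta v .$$
In particular, $\Delta x\ge T^{-j}\Delta v$. Part 1 follows.

For part 2, fix a rational $\beta>\max R$. Given $\rho$ and $j$, put $\sigma=(\rho-1)/(\beta-\rho)>0$ and
$$u=1,\quad v=\sigma T^{2j},\quad x=(1+\sigma)T^j,\quad y=jx+\sigma T^j,\quad z=(1+\beta\sigma)T^j .$$
The three constraints with index $j$ are equalities, $z=\rho x$, and $jx\le y\le(j+1)x$. Moreover, $x,y,z=O(T^j)$ as $T\to\infty$.

If $i<j$, the first inequality in (3) holds because $y\ge jx$. The other two hold for large $T$, because $T^{-i}v\ge\sigma T^{j+1}$.

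If $i>j$, the second inequality holds because $y\le(j+1)x$. The other two hold for large $T$, because $T^iu\ge T^{j+1}$.

There are finitely many pairs $(\rho,j)$, so one large rational $T$ serves them all and also gives $v>1$. □

**Theorem 13.** *Let $n\ge3$ and $m\ge3n$. There are a polytope $\Omega\subset\mathbb R^n$, defined by at most $m$ rational inequalities, and a linear function $f$ such that*
$$\delta(P)\ge\bigl(\lfloor m/n\rfloor-2\bigr)^{\lfloor n/3\rfloor}.$$

**Proof:** Put $h=\lfloor m/n\rfloor-2$ and $r=\lfloor n/3\rfloor$. We choose the parameters backwards, starting from $R_r=\{2\}$. For $k=r,\dots,1$, apply part 2 of Lemma 12 to $R_k$ to obtain $\beta_k$ and $T_k$. Let $R_{k-1}$ be the set of values of $v$ in the solutions so obtained.

Fix $x_0=1$. For $k=1,\dots,r$, impose $S(\beta_k,T_k)$ on
$$(u,v,x,y,z)=(x_{k-1},z_{k-1},x_k,y_k,z_k).$$

For every label $J=(j_1,\dots,j_r)\in\{1,\dots,h\}^r$, this chain has a rational solution $p_J$ whose $k$th stage is tight at $j_k$ for all $k$. To construct it, put $\rho_r=2$. For $k=r,\dots,1$, take the solution belonging to $(\rho_k,j_k)$, and call its $v$-coordinate $\rho_{k-1}$. Then, for $k=1,\dots,r$, multiply the $k$th of these solutions by $x_{k-1}>0$. Consecutive stages agree because $z_k=\rho_kx_k$. Note that $z_0>0$ at $p_J$. The point whose coordinates other than $x_0$ all vanish is also a solution.

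Delete $z_r$ and the inequalities that contain it. This leaves $3r$ variables and at most $nh$ inequalities. Replace the constant $x_0=1$ by a common denominator of all the $p_J$, and scale these points accordingly, so that they become integral. Add $2n$ box constraints that retain the origin and all the $p_J$, and that fix $n-3r$ further variables at zero. The resulting polytope has at most $n(h+2)\le m$ inequalities.

Take $f=z_0$. As coordinates of $\mathbb R^n$, use $z_0$ and the negatives of the other variables. No $p_J$ is optimal, because the origin is feasible.

Let $p'\prec p_J$, and let $\Delta$ denote the differences $p_J-p'$ in the variables $x_k,y_k,z_k$. Then $\Delta x_0=0$ and $\Delta z_0\ge0$. Part 1 of Lemma 12, applied to the stages in turn, shows that all the differences are nonnegative. If $\Delta z_0=0$, our choice of signs would give $p_J\preceq p'$, a contradiction. Hence $\Delta z_0>0$. Applying the same lemma to the stages in turn now gives
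$$\Delta x_k>0,\qquad j_k=\lceil\Delta y_k/\Delta x_k\rceil\qquad(k=1,\dots,r).$$
Any vector that improves $p_J$ thus determines $J$. It follows that $\delta(P)\ge h^r$. □

For $n=3$, Theorems 8 and 13 show that the worst case over linear problems is $\Theta(m)$.

## 5. Illustrative examples

**Example 3** (Example 3 in [13]). Minimize $x_1+10x_2$ over the integer points with
$$66x_1+14x_2\ge1430,\quad -82x_1+28x_2\ge1306,\quad 0\le x_1\le15,\quad 68\le x_2\le102 .$$
The direction $-e_2$ improves every point except the lowest one in each column. The direction $-e_1$ improves the lowest points with $x_1\ge8$. The remaining points are
$$(1,98),\ (2,93),\ (3,88),\ (4,84),\ (5,79),\ (6,74),\ (7,70).$$
The last is optimal, and $(1,-4)$ improves the other six. Hence $\delta(P)\le3$.

**Example 4** (Problem 12 in [13]). Minimize $\sum_ix_i^4+(\sum_ix_i)^2$ over $\{-5,\dots,5\}^n$. Every point of $\{-1,0,1\}^n$ with coordinate sum zero is a discrete local minimizer in the sense of [13], so there are exponentially many.

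If $x$ has entries of both signs, moving one of each sign a unit toward zero decreases $f$. For any other $x\ne0$, moving one nonzero entry toward zero does so. The $n(n+1)$ vectors $\pm e_i$ and $e_i-e_j$ therefore form an exact direction set.

The last example, a variant of Rosenbrock's function, shows that Assumption 2 cannot be dropped from Corollary 7.

**Example 5.** Minimize $(N^2+1)(x_2-x_1^2)^2+x_1^2$ over $\{0,\dots,N^2\}^2$. For $1\le t\le N$, the points that precede $(t,t^2)$ are the points $(s,s^2)$ with $0\le s<t$. The vector $(s-t,s^2-t^2)$ determines $t$. Hence at least $N$ directions are needed, and $N$ is of order $\sqrt K$.

## 6. Conclusions

In fixed dimension, all nonglobal discrete local minimizers of a bounded convex integer program can be removed by logarithmically many directions, once ties are broken. This order is attained already by a box-constrained problem in two variables. For linear problems, the number of directions is bounded in terms of $n$ and $m$ alone.

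Our direction sets are built from the sublevel sets of the problem, and we do not claim that they yield a faster way to solve it from scratch. Two quantitative gaps also remain. The coefficient of $\log K$ lies between a constant multiple of $2^n$ and $(\log n)^{O(n)}$. Any sharper form of (R1) lowers $q$ directly (see [18] for recent work), but the present proof does not give $2^{O(n)}$. For linear problems with $n\ge4$, the exponent of $m$ is located only between $\lfloor n/3\rfloor$ and $\lfloor n/2\rfloor$.
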